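# Rational Agents Provably Generate Recurrent Crises in Linear-Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete-time linear-quadratic game with ergodic cost in which $N$ agents are coupled through their mean state and each agent observes only its own state. We determine what rational agents do when the stationary mean-field policy makes the population dynamics unstable, with spectral radius $\rho>1$. This can happen even when the mean-field best-response map is constant.

Under a saddle-path condition and two conditions on the coupling, we prove in any dimension that there is an equilibrium in which every agent responds optimally to its own forecast of the mean state. This equilibrium is $O(N^{-1/2})$-Nash, and its second moments are bounded uniformly in $N$ and in time. However, it never becomes stationary. The variance of the mean state is $O(1/\log N)$ on average, but it returns to order one in every window of $(1+\eta)\log N/(2\log\rho)$ steps, although the model has no aggregate shocks. Independent macroscopic shocks arise at rate $\Theta(1/\log N)$, with a constant bounded by twice the entropy of the unstable dynamics. Finally, assuming only $\rho>1$, we show that every population with regret $o(1/\log N)$ has order-one excursions, whatever learning algorithms its agents run.

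## 1 Introduction

Mean-field games (Huang et al., 2007; Lasry and Lions, 2007) replace a large population by one agent who faces a deterministic aggregate. The resulting policy needs only the agent's own state, and in the classical settings it is an $O(N^{-1/2})$-Nash equilibrium for $N$ agents. For this reason mean-field equilibria have become a standard target in multi-agent reinforcement learning.

Fu et al. (2019) prove that an actor-critic method finds the stationary equilibrium $(\mu^*,\pi^*)$ of an ergodic linear-quadratic mean-field game. They also read their result as a prediction of how a large population of self-interested learners behaves. Their algorithm holds the mean-field state fixed while a policy is evaluated. In an actual population the mean state moves, and in their model it enters the state transition. If all agents follow $\pi^*$, its deviation from $\mu^*$ evolves under
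$$F=A-BK+\overline A,$$
where $K$ is the gain of $\pi^*$. Nothing in the definition of the equilibrium makes $F$ stable. When $\rho=\rho(F)>1$, the policy $\pi^*$ has infinite cost for every finite $N$. We ask what self-interested agents do in this case.

The difficulty is one of information. An agent sees the mean state only through its own noisy transitions, so it cannot detect a small deviation and has no reason to resist one. A deviation of size $N^{-1/2}$ therefore grows until it is visible. The agents then respond, but a successful response removes the signal that justified it. We turn this picture into three theorems.

- **Selfish agents stabilize the population** (Theorem 3.3). Under Assumption 3.1, for every $N$ there is a profile in which each agent responds optimally to its forecast of the mean state. It is $O(N^{-1/2})$-Nash, and its second moments are bounded uniformly in $N$ and $t$.
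- **They do so through recurrent crises** (Theorem 4.1). The population is close to $(\mu^*,\pi^*)$ at most times. Yet the law of large numbers fails in every window slightly longer than $\log N/(2\log\rho)$.
- **No learning rule with small regret avoids the crises** (Theorem 4.2). This covers heterogeneous, randomized, nonlinear strategies with unlimited memory, in every game with $\rho>1$.

**Related Work.** Decentralized approximate equilibria and mean-field limits for ergodic linear-quadratic games are studied by Li and Zhang (2008) and Bardi and Priuli (2014). Wang et al. (2020) give conditions under which the mean-field control law itself stabilizes the population. Tangpi and Zhang (2026) prove convergence of ergodic open-loop equilibria under dissipativity and monotonicity. Guarantees for independent learners rely on contraction or stability conditions (Yardim et al., 2023; Chu et al., 2026). These results do not describe equilibria in the unstable regime.

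The closest negative result is that of Yardim et al. (2024). They construct finite games whose population dynamics amplify sampling noise within $O(\log N)$ steps, so that the mean-field policy is highly exploitable. Their bounds concern that one policy in particular games. We treat all strategies in all unstable linear-quadratic games, and we construct the equilibrium that replaces the mean-field one. Cardaliaguet and Rainer (2019) obtain ergodic equilibria far from the mean-field limit by a different mechanism, in which players observe and punish one another.

The idea that successful control destroys the information it needs is not new. It explains bursting in adaptive control (Anderson, 1985), and it is the information annihilation of Patzelt and Pawelzik (2011). It also resembles the paradox of Grossman and Stiglitz (1980). Youssefmir and Huberman (1997) and Bonart et al. (2014) find endogenous volatility in populations with prescribed adaptation rules. Our equilibrium notion comes from the literature on rational expectations with dispersed information (Futia, 1981; Townsend, 1983). We are not aware of an earlier proof that recurrent bursts occur in an equilibrium of a large game with Bayesian agents and only idiosyncratic noise.

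Several tools are borrowed. The moment bound uses a multiplier in the spirit of Zames and Falb (1968). The bound on average volatility is a finite-horizon form of Bode's integral (Bode, 1945), and the entropy in it is the one in the data-rate theorem (Nair and Evans, 2004). The two-replica inequality in Lemma B.4 combines a change of measure, as in Witsenhausen (1988), with the sign symmetrization of Efron (1969).

**Notations.** We write $|\cdot|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. For a family of vectors $(a^i)_{i\le N}$, we set $\bar a=N^{-1}\sum_i a^i$ and $\tilde a^i=a^i-\bar a$. Positive constants $c$ and $C$ may change between lines. They depend on the game but never on $N$, the time, or the strategies.

## 2 Linear-Quadratic Mean-Field Game with Local Information

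**Problem 2.1 ($N$-Agent Game).** Agent $i$ has state $x^i_t\in\mathbb R^m$ and action $u^i_t\in\mathbb R^k$, with
$$x^i_{t+1}=Ax^i_t+Bu^i_t+\overline A\bar x_t+d+\omega^i_t,$$
$$c^i_t=|x^i_t|_Q^2+|u^i_t|_R^2+|\bar x_t|^2_{\overline Q},\qquad J^i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E c^i_t .$$
The noises $\omega^i_t\sim\mathcal N(0,\Psi)$ are independent. We assume that $Q,R,\Psi\succ0$, that $\overline Q\succeq0$, and that $(A,B)$ is stabilizable.

A *strategy* chooses $u^i_t$ as a measurable function of a random seed $\varsigma^i$ and of $x^i_0,\dots,x^i_t$. These variables generate $\mathcal F^i_t$, and we set $\mathcal F_t=\bigvee_i\mathcal F^i_t$. The seeds and initial states may have any joint law that is independent of the noises.

Strategies may depend on the model and on $N$. They therefore include every learning algorithm that runs on the agent's own trajectory. If $\overline Q=0$, the agent's costs are functions of that trajectory. If $\overline Q\ne0$, an exact observation of $c^i_t$ would reveal $|\bar x_t|_{\overline Q}$, and we exclude such observations.

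A profile is *admissible* if all states and actions have second moments bounded in $t$. The bound may depend on $N$. An admissible profile is *$\varepsilon$-Nash* if no agent can lower its $J^i$ by more than $\varepsilon$ by switching to another strategy that keeps its own second moments bounded.

We fix a Nash equilibrium pair $(\mu^*,\pi^*)$ in the sense of Fu et al. (2019), without exploration noise. That is, $\pi^*$ is optimal when $\bar x_t$ is frozen at $\mu^*$, and its stationary mean is then $\mu^*$. To write it down, let $X\succ0$ solve
$$X=Q+A^\top XA-A^\top XB\Upsilon^{-1}B^\top XA,\qquad \Upsilon=R+B^\top XB,$$
and set
$$K=\Upsilon^{-1}B^\top XA,\qquad A_c=A-BK,\qquad F=A_c+\overline A,\qquad \rho=\rho(F).$$
Then $\rho(A_c)<1$ and $\pi^*(x)=u^*-K(x-\mu^*)$. The pair $(\mu^*,u^*)$ minimizes $|x|_Q^2+|u|_R^2$ subject to $(I-A)x-Bu=\overline A\mu^*+d$ (Fu et al., 2019, §3.3).

We measure everything from this equilibrium:
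$$y^i_t=x^i_t-\mu^*,\qquad z_t=\bar x_t-\mu^*,\qquad v^i_t=u^i_t-\pi^*(x^i_t).$$
The dynamics become
$$y^i_{t+1}=A_cy^i_t+Bv^i_t+w^i_t,\qquad w^i_t=\overline Az_t+\omega^i_t,\qquad z_{t+1}=Fz_t+B\bar v_t+\bar\omega_t. \tag{2.1}$$
Thus $\mathcal F^i_t$ is generated by $\varsigma^i$, $x^i_0$, and the private signals $w^i_0,\dots,w^i_{t-1}$.

**Definition 2.2 (Regret).** Fix an admissible profile. A *comparator* for agent $i$ is an $(\mathcal F^i_t)$-adapted action process that is run from $x^i_0$ against the realized sequences $\bar x_t$ and $\omega^i_t$. Its states and actions must have bounded second moments. Writing $c^\circ_t$ for its cost, we define
$$\mathrm{Reg}^i=\sup_{\text{comparators}}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E(c^i_t-c^\circ_t).$$

An agent who knew the future mean states would correct $\pi^*$ by
$$g_t=-\Upsilon^{-1}B^\top p_t,\qquad p_t=\sum_{j\ge0}(A_c^\top)^jX\overline Az_{t+j}. \tag{2.2}$$
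Regret is the squared distance to the best forecast of $g_t$. This is a form of certainty equivalence, and Foster and Simchowitz (2020) use a related identity in online control.

**Proposition 2.3.** For every admissible profile,
$$\mathrm{Reg}^i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\bigl|v^i_t-\mathbb E[g_t\mid\mathcal F^i_t]\bigr|_\Upsilon^2 .$$

*Proof.* The proof is in §C.1. ∎

**Definition 2.4 (Rational-Expectations Equilibrium).** An admissible profile with $x^i_0=\mu^*$ for all $i$ is a *rational-expectations equilibrium* (REE) if
$$v^i_t=\mathbb E[g_t\mid\mathcal F^i_t]\qquad\text{for all } i \text{ and } t.$$
It is *linear* if $v^i_t=\sum_{j<t}V_{tj}w^i_j$ for deterministic matrices $V_{tj}$ shared by all agents.

An REE keeps the premise that each agent treats the mean state as exogenous. It drops the premise that the mean state is deterministic. The population starts exactly at $\mu^*$, so all aggregate randomness comes from the individual noises. In a linear REE, $\bar x_t$ is Gaussian with mean $\mu^*$.

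If $\rho<1$, nothing new is needed. Following $\pi^*$ from $\mu^*$ gives $\sup_t\mathbb E|z_t|^2=O(1/N)$ by (2.1), and hence regret $O(1/N)$.

## 3 Equilibrium without Stability of the Mean-Field Policy

### 3.1 Regularity Conditions

Let $M=B\Upsilon^{-1}B^\top$.

**Assumption 3.1.**

(i) The equation $\Pi=X\overline A+A_c^\top\Pi(F-M\Pi)$ has a real solution for which $I+A_c^\top\Pi M$ is invertible and both
$$F_1=F-M\Pi,\qquad F_2=(I+A_c^\top\Pi M)^{-1}A_c^\top$$
have spectral radius less than one.

(ii) The matrix $\overline A$ is invertible and $B$ has full column rank.

(iii) The matrices $D_j=\Upsilon^{-1/2}B^\top(A_c^\top)^j\Pi B\Upsilon^{-1/2}$ satisfy $\|D_0\|<1$ and $\|D_1\|+\|D_2\|<1$.

Part (i) is the saddle-path condition of Blanchard and Kahn (1980). It says that an infinite population with perfect foresight has exactly one bounded equilibrium path from each $z_0$, namely $z_t=F_1^tz_0$. Part (ii) holds for generic matrices with $k\le m$. Part (iii) limits how strongly the population reacts within a few time steps. None of the three parts requires $F$ to be stable.

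**Proposition 3.2.**

(i) The set of games satisfying Assumption 3.1 is open.

(ii) It contains the game $A=B=\overline A=Q=R=I$ in every dimension. In this game the stationary mean of the best response to any frozen mean-field state is zero, while $\rho=(5-\sqrt5)/2>1$.

(iii) Let $(A_0,B_0,\overline A_0,Q_0,R_0)$ be a stabilizable continuous-time game with $Q_0,R_0\succ0$, with $\overline A_0$ invertible, and with $B_0$ of full column rank. Let $X_0$ be its stabilizing Riccati solution, $M_0=B_0R_0^{-1}B_0^\top$, and $E_0=A_0-M_0X_0$. Suppose that
$$X_0\overline A_0+E_0^\top\Pi_0+\Pi_0(E_0+\overline A_0-M_0\Pi_0)=0$$
has a solution for which $E_0+\overline A_0-M_0\Pi_0$ and $E_0^\top-\Pi_0M_0$ are Hurwitz. Then the discretization $A=I+\kappa A_0$, $(B,\overline A,Q,R)=\kappa(B_0,\overline A_0,Q_0,R_0)$ satisfies Assumption 3.1 for all small $\kappa>0$.

*Proof.* The proof is in §C.2. ∎

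For generic games sampled at a fine time step, the assumption is therefore just the saddle-path condition, however strong the coupling is.

### 3.2 Existence and Stability

**Theorem 3.3 (Existence and Stability).** Under Assumption 3.1, the following hold for every $N\ge2$.

(i) A linear REE exists.

(ii) Every REE, linear or not, satisfies $\mathbb E|z_t|^2+\mathbb E|v^i_t|^2\le C$ for all $i$ and $t$.

(iii) Every linear REE is a $C/\sqrt N$-Nash equilibrium of Problem 2.1.

*Proof.* The proof is in §B.1. ∎

The classical approximation rate thus survives instability. Part (iii) does not follow from zero regret alone, because the population amplifies the influence of a single deviating agent. We show that the amplification is at most $C\sqrt N$.

## 4 Recurrent Crises

For $\rho>1$, define the time scale and the entropy
$$\tau_N=\frac{\log N}{2\log\rho},\qquad h=\sum_{|\lambda|>1}\log|\lambda| ,$$
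where the sum runs over the eigenvalues of $F$ with multiplicity. Let $n_T(\delta)$ be the number of eigenvalues of $\mathrm{Cov}(z_0,\dots,z_{T-1})$ that are at least $\delta$. For a Gaussian path, this counts the independent shocks of macroscopic size.

**Theorem 4.1 (Recurrent Crises).** Let Assumption 3.1 hold and let $\rho>1$. For every $\eta>0$ there are $\delta,c_\eta>0$ and $N_0$ such that every linear REE with $N\ge N_0$ has the following properties.

(i) The population is calm on average:
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\bigl(|\bar x_t-\mu^*|^2+|u^i_t-\pi^*(x^i_t)|^2\bigr)\le\frac C{\log N}.$$

(ii) For every integer $s\ge0$, the interval $[s,s+(1+\eta)\tau_N]$ contains a time $t$ with
$$\mathbb E|\bar x_t-\mathbb E\bar x_t|^2\ge\delta .$$

(iii) New macroscopic shocks keep arriving:
$$\frac{c_\eta}{\log N}\le\liminf_{T\to\infty}\frac{n_T(\delta)}T\le\limsup_{T\to\infty}\frac{n_T(\delta)}T\le\frac{2h+\eta}{\log N}.$$

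*Proof.* The proof is in §B.2. ∎

We call the times in (ii) *crises*. Their size $\delta$ does not depend on $N$, and by (i) and (ii) their density is of order $1/\log N$. In particular,
$$\liminf_{t\to\infty}\mathbb E|z_t|^2\le \frac{C}{\log N},\qquad \limsup_{t\to\infty}\mathbb E|z_t|^2\ge\delta .$$
The game is time-invariant, but for large $N$ no linear REE approaches a stationary regime. A larger population lengthens the calm periods only logarithmically. In the game of Proposition 3.2(ii), $\tau_N$ is about $21$ for a million agents.

If $F$ has a single unstable eigenvalue, then $2h/\log N=1/\tau_N$. The constant in (ii) and the upper bound in (iii) then give the same frequency.

The next theorem shows that the crises do not depend on linearity, symmetry, or Assumption 3.1.

**Theorem 4.2 (Crises under Arbitrary Learning).** Let $\rho>1$. There are $\delta,c>0$ and $N_0$ such that every admissible profile with $N\ge N_0$ satisfies
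$$\frac1N\sum_{i=1}^N\mathrm{Reg}^i+\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\bigl[|z_t|^2\,\mathbf 1\{|z_t|\ge\delta\}\bigr]\ge\frac c{\log N}.$$

*Proof.* The proof is in §B.3. ∎

Hence no admissible population of no-regret learners converges to $\mu^*$ in mean square, or even stays within $\delta$ of it.

The regret scale in Theorem 4.2 is the right one. Suppose that $B$ is invertible. Let the agents start at $\mu^*$ and follow $\pi^*$, except that $v^i_t=-B^{-1}Fy^i_t$ at multiples of $\lfloor\tau_N/2\rfloor$. Each such step gives $z_{t+1}=\bar\omega_t$, so $\sup_t\mathbb E|z_t|^2\le N^{-1/2+o(1)}$. By Proposition 2.3, the regret is $O(1/\log N)$. The crises can thus be prevented, but only by agents who regularly act against their own interest.

The contraction condition of Fu et al. (2019) does not exclude $\rho>1$. Take $Q=R=I$, $B=bI$, and
$$A=\begin{pmatrix}0&2\\0&0\end{pmatrix},\qquad\overline A=\frac38\begin{pmatrix}0&0\\1&-2\end{pmatrix}.$$
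As $b\to0$, their constant $L_0$ tends to $\|\overline A\|=3\sqrt5/8<1$. The linear part of the best-response map tends to the nilpotent matrix $(I-A)^{-1}\overline A$, so the fixed-point iteration does converge. Yet $\rho\to(3+\sqrt{57})/8>1$, and Theorem 4.2 applies.

## 5 Conclusion

The spectral radius of $A-BK+\overline A$ separates two kinds of behavior for agents with local information. Below one, the stationary mean-field equilibrium describes the population uniformly in time. Above one, small regret forces macroscopic fluctuations. Under Assumption 3.1, the agents contain the instability in an equilibrium whose crises recur on a logarithmic time scale.

The results have limits. The equilibria we construct have zero regret, but they are approximate Nash equilibria, and we do not prove uniqueness. Theorem 4.2 concerns regret, so it does not rule out Nash equilibria sustained by threats. Parts (ii) and (iii) of Assumption 3.1 may not be necessary. It remains open whether the entropy bound in Theorem 4.1(iii) is attained, and whether a model-free algorithm can learn an REE.

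## A Notations in the Appendix

Except in §C.2, we change coordinates so that $\Psi=I$ and $\Upsilon=I$. This preserves Assumption 3.1 and the spectrum of $F$, and it changes norms only by constant factors. Now $M=BB^\top$ and $g_t=-B^\top p_t$.

**Filters.** Sequences are indexed by $0\le t<T$, where $T\le\infty$, and $Y_{<t}=(Y_0,\dots,Y_{t-1})$. A *filter* is a block Toeplitz matrix whose blocks decay geometrically away from the diagonal, with constants that depend only on the game. Let $S$ be the lag, $(SY)_t=Y_{t-1}$ with $Y_{-1}=0$. A *causal* filter is a power series in $S$, and causal filters multiply as power series. We use
$$G=S(I-A_cS)^{-1},\qquad Z=S(I-F_1S)^{-1}.$$

**Saddle-path coordinates.** Let Assumption 3.1 hold and let $z_0=0$. Define $r_t=\bar v_t+B^\top\Pi z_t$. By (2.1),
$$z=Z(Br+\bar\omega). \tag{A.1}$$
We have $p_t=X\overline Az_t+A_c^\top p_{t+1}$ and $\Pi=X\overline A+A_c^\top\Pi F_1$. Hence $q_t=p_t-\Pi z_t$ satisfies
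$$q_t=A_c^\top q_{t+1}+A_c^\top\Pi(Br_t+\bar\omega_t).$$
Since $\bar v_t-g_t=r_t+B^\top q_t$, solving this recursion gives, for every admissible profile,
$$\bar v-g=\Phi r+o, \tag{A.2}$$
where
$$(\Phi r)_t=r_t+\sum_{j\ge0}D_{j+1}r_{t+j},\qquad o_t=\sum_{j\ge0}B^\top(A_c^\top)^{j+1}\Pi\bar\omega_{t+j}.$$
The symbol of $\Phi$ has determinant
$$\det\bigl(I+B^\top(I-\zeta A_c^\top)^{-1}A_c^\top\Pi B\bigr)=\frac{\det(I+A_c^\top\Pi M)\,\det(I-\zeta F_2)}{\det(I-\zeta A_c^\top)} .$$
It has no zero in $|\zeta|\le1$. So $\Phi^{-1}$ is a filter and $(\Phi^\top)^{-1}$ is a causal filter.

**Linear profiles.** Suppose that $y^i_0=0$ and $v^i=Vw^i$, where $V$ is strictly block lower triangular with block rows $V_t$. Then $z=G(I+BV)\bar w$, so
$$\Theta\bar w=\bar\omega,\qquad\Theta=I-\overline AG(I+BV). \tag{A.3}$$
The matrix $\Theta$ is lower triangular with unit diagonal. Moreover $w^i=\bar w+\tilde\omega^i$, where $\tilde\omega^i$ is independent of $\bar\omega$ and has covariance $(1-1/N)I$. For $N\ge2$, it follows that
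$$\|V_t\|_{\rm F}^2\le2\,\mathbb E|v^i_t|^2. \tag{A.4}$$

**Truncated models.** Fix $T<\infty$ and $\theta\in(0,1]$. Let $\bar\omega_t\sim\mathcal N(0,\theta I)$ and $\tilde\omega_t\sim\mathcal N(0,(1-\theta)I)$ all be independent. Given $V$, define $\bar w$ by (A.3) and set
$$w=\bar w+\tilde\omega,\qquad\bar v=V\bar w,\qquad\tilde v=V\tilde\omega,\qquad v=Vw.$$
Define $z$ by the last equation of (2.1) with $z_0=0$. Define $p$ by its backward recursion from $p_T=\Pi z_T$, and let $g_t=-B^\top p_t$. Then $q_T=0$, so (A.1) and (A.2) hold with the sums cut off at time $T-1$.

Let $\mathcal B_\theta(V)$ be the strictly block lower triangular matrix defined by
$$(\mathcal B_\theta(V)w)_t=\mathbb E[g_t\mid w_{<t}].$$
The conditional covariance of $w_t$ given $w_{<t}$ is at least $I$, so
$$\det\mathrm{Cov}(w_{<t})\ge1. \tag{A.5}$$
In particular, $\mathcal B_\theta(V)$ is well defined and continuous in $(\theta,V)$. For $\theta=1/N$, the triple $(z,w,v)$ has the law of $(z,w^i,v^i)$ in the $N$-agent system.

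## B Proofs of Theorems

### B.1 Proof of Theorem 3.3

The first lemma gives part (ii), and also the compactness needed for part (i).

**Lemma B.1.** Under Assumption 3.1, every REE satisfies $\mathbb E|z_t|^2+\mathbb E|v^i_t|^2\le C$. In a truncated model, every fixed point $V=\mathcal B_\theta(V)$ satisfies $\mathbb E|z_t|^2\le C$ for $t\le T$ and $\mathbb E|v_t|^2\le C$ for $t<T$, uniformly in $T$ and $\theta$.

*Proof.* The proof is in §D.1. ∎

**Part 1. Existence on a finite horizon.** At a fixed point, $\mathrm{Cov}(w_{<t})$ has trace at most $Ct$ by Lemma B.1. By (A.5), its smallest eigenvalue is then bounded below in terms of $t$ alone. Since $\mathbb E|v_t|^2\le C$, we obtain
$$\|V_t\|\le C_t, \tag{B.1}$$
with $C_t$ independent of $T$ and $\theta$. The Brouwer degree of $V\mapsto V-\mathcal B_\theta(V)$ on a large ball is therefore the same for all $\theta\in[1/N,1]$.

We compute it at $\theta=1$. There $\tilde\omega=0$, and $w_{<t}$ and $\bar\omega_{<t}$ generate the same $\sigma$-field. Write $r=\mathcal R\bar\omega$, where $\mathcal R$ is strictly block lower triangular.

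The map $V\mapsto\mathcal R$ is a polynomial bijection with polynomial inverse. Indeed, by (A.1), $\mathcal R$ expresses $z$, $\bar v=r-B^\top\Pi z$ and $\bar w=\overline Az+\bar\omega$ in terms of $\bar\omega$. The last of these relations is triangular with unit diagonal, so it can be inverted to give $V$.

By (A.2), $v_t-\mathbb E[g_t\mid w_{<t}]=\mathbb E[(\Phi r)_t\mid\bar\omega_{<t}]$. In matrix form,
$$V-\mathcal B_1(V)=(\Phi\mathcal R)_-\,\Theta ,$$
where $(\cdot)_-$ takes the strictly block lower triangular part. The linear map $\mathcal R\mapsto(\Phi\mathcal R)_-$ is injective. To see this, note that if $\mathcal R_t$ is the last nonzero block row, then row $t$ of the image is $(I+D_1)\mathcal R_t\ne0$.

So the only zero is at $\mathcal R=0$. The derivative there is a composition of invertible linear maps, and the degree is $\pm1$. Hence $\mathcal B_{1/N}$ has a fixed point $V^{(T)}$ for every $T$.

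**Part 2. Passage to the infinite horizon.** By (B.1), there is a subsequence along which each block row of $V^{(T)}$ converges to that of some $V$. For each $t$, the variables $z_t$, $w_t$ and $v_t$ then converge in $L^2$. By Lemma B.1 and $\rho(A_c)<1$, the truncated $g_t$ converges in $L^2$ to (2.2).

In the limit, $v_t-g_t$ is orthogonal to $w_{<t}$. These variables are centered, jointly Gaussian, and independent of the seeds. So the profile $v^i=Vw^i$ satisfies $v^i_t=\mathbb E[g_t\mid\mathcal F^i_t]$. It is admissible, because the bounds of Lemma B.1 pass to the limit and $y^i=G(Bv^i+w^i)$. This proves (i).

**Part 3. The Nash property.** For a process $Y$, let $[Y]^2$ be the supremum of $\mathbb E(\sum_ta_t^\top Y_t)^2$ over finitely supported deterministic $a$ with $\sum_t|a_t|^2\le1$.

**Lemma B.2.** Under Assumption 3.1, every REE satisfies $[z]+[\bar w]+[v^i]\le C$. For a linear REE with $N\ge2$, we have $\|V\|\le C$ and $\|\Theta^{-1}\|\le C\sqrt N$ on every horizon.

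*Proof.* The proof is in §D.2. ∎

Write $\|Y\|_T^2=T^{-1}\sum_{t<T}\mathbb E|Y_t|^2$. Let agent 1 deviate. We mark the resulting system with primes, drive it by the same noises, and omit the index 1.

By (ii), the equilibrium cost satisfies $J\le C$, so we may assume that $J'\le C$. Since $Q,R\succ0$, the quantities $\limsup_T\|y'\|_T$ and $\limsup_T\|v'\|_T$ are at most $C$. By (2.1), so is $\limsup_T\|w'\|_T$. By Lemma B.2, the process $\Delta=v'-Vw'$ then satisfies $\limsup_T\|\Delta\|_T\le C$.

The other agents still use $V$, so $\bar v'=V\bar w'+\Delta/N$. Repeating the derivation of (A.3) gives
$$\overline A(z'-z)=\bar w'-\bar w=N^{-1}\Theta^{-1}\overline AGB\Delta. \tag{B.2}$$
By Lemma B.2 and the invertibility of $\overline A$,
$$\limsup_{T\to\infty}\|z'-z\|_T\le C/\sqrt N .$$

By (B.2), $w'_t-w_t$ is a function of $\Delta_{<t}$. In turn, $\Delta_t$ is a function of the seed and of $w'_{<t}$. By induction, $v'$ is adapted to the filtration that agent 1 has in the original system. Therefore
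$$y^\circ=G(Bv'+w),\qquad u^\circ_t=\pi^*(\mu^*+y^\circ_t)+v'_t$$
defines a comparator.

Since $y'-y^\circ=G\overline A(z'-z)$, the Cauchy–Schwarz inequality gives
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|c'_t-c^\circ_t|\le C/\sqrt N .$$
An REE has zero regret by Proposition 2.3. Hence $J\le J'+C/\sqrt N$, which proves (iii). ∎

### B.2 Proof of Theorem 4.1

Fix a linear REE and restrict all matrices to $0\le t<T$. By (A.3), $\mathrm{Cov}(\bar w)=(N\Theta^\top\Theta)^{-1}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues. Since $\det\Theta=1$, for every $\alpha>0$ we have
$$\sum_j\log(1+\alpha N\sigma_j)=\log\det(\Theta^\top\Theta+\alpha I). \tag{B.3}$$

**Part 1. Proof of (i).** By Lemma B.2, $\|\Theta\|\le C$ and $\sigma_j\le C_0$ for some constant $C_0\ge1$. Taking $\alpha=1$ in (B.3) gives
$$\sum_j\log(1+N\sigma_j)\le CT. \tag{B.4}$$
By concavity, $\log(1+N\sigma)\ge(\sigma/C_0)\log(1+NC_0)$ on $[0,C_0]$. Hence
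$$\sum_{t<T}\mathbb E|\overline Az_t|^2\le\sum_{t<T}\mathbb E|\bar w_t|^2=\sum_j\sigma_j\le\frac{CT}{\log N}.$$
As $\overline A$ is invertible, this gives the bound on $z$. The bound on $v^i$ follows from $\mathbb E|v^i_t|^2\le\mathbb E|g_t|^2$ and (2.2).

**Part 2. Proof of (ii).** Let $\beta\in(1,\rho)$ exceed every eigenvalue modulus of $F$ that is smaller than $\rho$. Split $\mathbb R^m=U_+\oplus U_-$ into $F$-invariant subspaces, where $U_+$ belongs to the eigenvalues of modulus $\rho$. There are $\epsilon_0\in(0,1/2)$ and norms $|\xi|_\pm\le|\xi|$ of the two components of $\xi$ such that
$$|F\xi|_+\ge(\beta+2\epsilon_0)|\xi|_+,\qquad|F\xi|_-\le(\beta-2\epsilon_0)|\xi|_- .$$
The next lemma says that weak feedback cannot stop the growth, even if it has unlimited memory.

**Lemma B.3.** For every $H$ there is $\delta_H>0$, which also depends on $\beta$, with the following property. Suppose that for $t_1\le t<n$,
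$$\xi_{t+1}=F\xi_t+B\nu_t+\vartheta_t,\qquad|\nu_t|^2\le\delta_HI_t,\qquad|\vartheta_t|\le\epsilon_0\beta^t,$$
$$I_{t+1}\le I_t+2|\overline A\xi_t|^2+\beta^{2t}.$$
If $|\xi_{t_1}|_+\ge\max\{\beta^{t_1},|\xi_{t_1}|_-\}$ and $I_{t_1}\le H|\xi_{t_1}|_+^2$, then $|\xi_n|\ge\beta^n$.

*Proof.* The proof is in §D.3. ∎

Choose $\beta$ with $(1+\eta/2)\log\beta>\log\rho$, and let $n=\lceil(1+\eta/2)\tau_N\rceil$. Then $\beta^{2n}/N\to\infty$.

Fix $\xi_0\in U_+$ with $|\xi_0|_+=1$. Let $\xi_t$ and $\nu_t$ be the changes in $z_{s+1+t}$ and $\bar v_{s+1+t}$ caused by adding $\xi_0$ to $\bar\omega_s$. They are deterministic and satisfy $\xi_{t+1}=F\xi_t+B\nu_t$. Since $\bar v=V\bar w$,
$$|\nu_t|^2\le\|V_{s+1+t}\|^2I_t,\qquad I_t=|\xi_0|^2+\sum_{j<t}|\overline A\xi_j|^2 .$$
Take $H=|\xi_0|^2$, and suppose that $\|V_{s+1+t}\|^2\le\delta_H$ for all $0\le t<n$. Lemma B.3 then gives
$$\mathbb E|z_{s+1+n}|^2\ge\frac{|\xi_n|^2}{N|\xi_0|^2}\ge\frac{\beta^{2n}}{N|\xi_0|^2}.$$
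For large $N$, this contradicts Theorem 3.3(ii).

So by (A.4), some $t\in[s+1,s+n]$ has $\mathbb E|g_t|^2\ge\mathbb E|v^i_t|^2\ge\delta_H/2$. By Theorem 3.3(ii), there is $j_0$, independent of $N$, such that the terms $j>j_0$ in (2.2) contribute at most $\frac12\sqrt{\delta_H/2}$ to the $L^2$ norm of $g_t$. Hence $\mathbb E|z_{t+j}|^2\ge\delta_1$ for some $j\le j_0$, where $\delta_1=c\,\delta_H$. For large $N$ we have $n+j_0\le(1+\eta)\tau_N$. Since $\mathbb Ez_t=0$, this proves (ii) for every $\delta\le\delta_1$.

**Part 3. Proof of (iii).** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathrm{Cov}(z_{<T})$. We have $\mathrm{Cov}(\overline Az)\preceq2\,\mathrm{Cov}(\bar w)+2I/N$, so the min-max principle gives
$$\lambda_j\le C(\sigma_j+1/N). \tag{B.5}$$

For the lower bound, (B.4) and (B.5) give $\sum_j\log(1+N\lambda_j)\le CT$. By concavity, the eigenvalues below $\delta$ sum to at most $C\delta T/\log(1+N\delta)$. By Part 2, the sum of all the eigenvalues is at least $\delta_1\lfloor T/(n+j_0+1)\rfloor$. Fix $\delta\le\delta_1$ so small that the first quantity is at most half of the second for large $N$ and $T$. Every $\lambda_j$ is at most $C$, so the lower bound follows.

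For the upper bound, let $\Theta_0(\zeta)=I-\overline A(\zeta I-A_c)^{-1}$. Let $\Theta_c$ be the block circulant matrix whose Fourier blocks are the values of $\Theta_0$ at the $T$-th roots of unity. By geometric decay, $\|I-\overline AG-\Theta_c\|_{\rm F}\le C$. Together with (A.4) and (i), this gives
$$\limsup_{T\to\infty}T^{-1}\|\Theta-\Theta_c\|_{\rm F}^2\le C/\log N .$$
Mirsky's inequality (Mirsky, 1960) says that the $\ell^2$ distance between the ordered singular values of two matrices is at most their Frobenius distance. The function $x\mapsto\log(x^2+\alpha)$ is $\alpha^{-1/2}$-Lipschitz. Therefore (B.3) yields
$$\limsup_{T\to\infty}\frac1T\sum_j\log(1+\alpha N\sigma_j)\le\int\log\det(\Theta_0^*\Theta_0+\alpha I)+\frac C{\sqrt{\alpha\log N}},$$
where the integral is the mean over the unit circle.

We have $\det\Theta_0(\zeta)=\det(\zeta I-F)/\det(\zeta I-A_c)$. By monotone convergence and Jensen's formula, the integral decreases to $2h$ as $\alpha\downarrow0$. Fix $\alpha$ for which it is at most $2h+\eta/2$. By (B.5), each $\lambda_j\ge\delta$ contributes at least $\log(c\,\alpha\delta N)$ to the sum on the left once $N$ is large. The upper bound follows. ∎

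### B.3 Proof of Theorem 4.2

Let $\mathcal E_t=|z_t|^2+N^{-1}\sum_i|v^i_t|^2$ and $n=\lceil2\tau_N\rceil$.

**Part 1. Every profile leaves the equilibrium.** We show that there is $\delta_0>0$ such that, for large $N$, every profile and every $s$,
$$\mathbb P\Bigl(\max_{s\le t\le s+n}\mathcal E_t\ge\delta_0\Bigm|\mathcal F_s\Bigr)\ge\frac12. \tag{B.6}$$

Condition on $\mathcal F_s$ and relabel time $s$ as $0$. From there, run two copies of the population with independent noises, and mark the second with primes. Set
$$(\xi_t,\nu_t,\vartheta_t)=\sqrt{N/2}\,\bigl(z_t-z'_t,\ \bar v_t-\bar v'_t,\ \bar\omega_t-\bar\omega'_t\bigr),\qquad W_t=\frac1{2N}\sum_i|v^i_t-v'^i_t|^2 .$$
Then $\xi_0=0$ and $\xi_{t+1}=F\xi_t+B\nu_t+\vartheta_t$, and the $\vartheta_t$ are independent standard Gaussian vectors. The next lemma bounds the response of the population without any regularity of the strategies.

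**Lemma B.4.** With the convention $0/0=0$,
$$\mathbb E\exp\Bigl(\frac{|\nu_t|^2}{4W_t}-\frac12\sum_{j<t}|\overline A\xi_j+\vartheta_j|^2\Bigr)\le\sqrt2 .$$

*Proof.* The proof is in §D.4. ∎

By Markov's inequality and a union bound, there is a constant $H_0$ such that, with probability at least $7/8$, for all $t$,
$$|\vartheta_t|^2\le H_0(1+t),\qquad|\nu_t|^2\le2W_tI_t, \tag{B.7}$$
where $I_t=\sum_{j<t}|\overline A\xi_j+\vartheta_j|^2+H_0(1+t)$.

Take $\beta>\sqrt\rho$ as in §B.2, and let $\xi^0_t=\sum_{j<t}F^{t-1-j}\vartheta_j$. Then $\mathbb E|\xi^0_t|_-=o(\beta^t)$. Given $\vartheta_1,\vartheta_2,\dots$, the values of $\vartheta_0$ for which $|\xi^0_t|_+\le3\beta^t$ form a set of $|\cdot|_+$-diameter at most $6\beta^t(\beta+2\epsilon_0)^{1-t}$. This diameter tends to zero, and so does the Gaussian measure of the set. We can therefore fix $t_1$, independent of $N$, such that $3H_0(1+t)\le\epsilon_0^2\beta^{2t}$ for all $t\ge t_1$ and, with probability at least $7/8$,
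$$|\xi^0_{t_1}|_+\ge3\beta^{t_1},\qquad|\xi^0_{t_1}|_-\le\beta^{t_1}. \tag{B.8}$$

Suppose that (B.7) and (B.8) hold, and that $\mathcal E_t,\mathcal E'_t<\delta_0\le1$ for all $t\le n$. Then $W_t\le2\delta_0$, so $|\nu_t|^2\le4\delta_0I_t$. By induction over the first $t_1$ steps, $I_{t_1}\le H$ and $|\xi_{t_1}-\xi^0_{t_1}|\le H\sqrt{\delta_0}$, where $H$ depends only on $t_1$, $H_0$ and the game.

Choose $\delta_0$ with $H\sqrt{\delta_0}\le1$ and $4\delta_0\le\delta_H$. Then $|\xi_{t_1}|_+\ge2\beta^{t_1}\ge|\xi_{t_1}|_-$, and all hypotheses of Lemma B.3 hold. Hence $|\xi_n|\ge\beta^n$. On the other hand, $|\xi_n|\le\sqrt{2N\delta_0}$. Since $\beta>\sqrt\rho$, this is a contradiction for large $N$.

So the probability that both copies stay below $\delta_0$ is at most $1/4$. The copies are conditionally independent and identically distributed, which proves (B.6).

**Part 2. Small regret forces the mean state to move.** Split $z_t=z^>_t+z^<_t$, where $z^>_t=z_t\mathbf 1\{|z_t|\ge\delta\}$. Split $g_t=g^>_t+g^<_t$ accordingly through (2.2). Then $|g^<_t|\le C\delta$, and so
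$$\mathcal E_t\le C\delta^2+|z^>_t|^2+\frac3N\sum_i\Bigl(\bigl|v^i_t-\mathbb E[g_t\mid\mathcal F^i_t]\bigr|^2+\bigl|\mathbb E[g^>_t\mid\mathcal F^i_t]\bigr|^2\Bigr).$$
Choose $\delta$ with $C\delta^2\le\delta_0/2$. On the event $\{\mathcal E_t\ge\delta_0\}$, the remaining terms sum to at least $\delta_0/2$.

By admissibility, $\sum_{t<T}\mathbb E|g^>_t|^2\le C\sum_{t<T}\mathbb E|z^>_t|^2+O(1)$ as $T\to\infty$. Applying (B.6) on disjoint windows, together with Jensen's inequality, gives
$$\frac{\delta_0}4\Bigl\lfloor\frac T{n+1}\Bigr\rfloor\le\frac3N\sum_i\sum_{t<T}\mathbb E\bigl|v^i_t-\mathbb E[g_t\mid\mathcal F^i_t]\bigr|^2+C\sum_{t<T}\mathbb E|z^>_t|^2+O(1).$$
Divide by $T$, take the lower limit, and apply Proposition 2.3. ∎

## C Proofs of Propositions

### C.1 Proof of Proposition 2.3

We omit the index $i$ on $y$, $u$, $v$ and $w$. Consider any comparator. The agent's own actions are one example. Call a term *neutral* if it is the same for all comparators.

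The Lagrange conditions for $(\mu^*,u^*)$ give a vector $\ell$ with $Q\mu^*=(I-A)^\top\ell$ and $Ru^*=-B^\top\ell$. Also, $y_{t+1}=Ay_t+B(u_t-u^*)+w_t$. So up to neutral terms, the cost is
$$|y_t|_Q^2+|u_t-u^*|_R^2+2\ell^\top(y_t-y_{t+1}).$$
Completing the square with the Riccati equation gives
$$|y_t|_Q^2+|u_t-u^*|_R^2=|v_t|^2+|y_t|_X^2-|y_{t+1}|_X^2+2y_{t+1}^\top Xw_t-|w_t|_X^2 .$$
Define
$$p^i_t=\sum_{j\ge0}(A_c^\top)^jXw^i_{t+j}=p_t+\sum_{j\ge0}(A_c^\top)^jX\omega^i_{t+j}. \tag{C.1}$$
Since $Xw_t=p^i_t-A_c^\top p^i_{t+1}$, equation (2.1) gives
$$y_{t+1}^\top Xw_t=v_t^\top B^\top p^i_t+w_t^\top p^i_t+(A_cy_t)^\top p^i_t-(A_cy_{t+1})^\top p^i_{t+1}.$$

The cost is thus $|v_t|^2+2v_t^\top B^\top p^i_t$, plus neutral terms, plus telescoping terms with bounded expectations. By (C.1), $\mathbb E[B^\top p^i_t\mid\mathcal F^i_t]=-\mathbb E[g_t\mid\mathcal F^i_t]$. So the expected total cost up to time $T$ equals
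$$\sum_{t<T}\mathbb E\bigl|v_t-\mathbb E[g_t\mid\mathcal F^i_t]\bigr|^2+\text{neutral terms}+O(1).$$
The choice $v_t=\mathbb E[g_t\mid\mathcal F^i_t]$ defines a comparator for which the sum vanishes. The claim follows. ∎

### C.2 Proof of Proposition 3.2

(i) The matrix $X$ depends continuously on the data. The derivative of the equation in Assumption 3.1(i) with respect to $\Pi$ is
$$Y\mapsto(I+A_c^\top\Pi M)(Y-F_2YF_1).$$
It is invertible because $\rho(F_1)\rho(F_2)<1$. The implicit function theorem applies, and the remaining conditions are open.

(ii) All matrices are multiples of $I$, so we compute with scalars. We have $X=(1+\sqrt5)/2$, $A_c=M=(3-\sqrt5)/2$, and $F=(5-\sqrt5)/2$. The equation for $\Pi$ reads $(F-F_1)(1-A_cF_1)=MX$, which simplifies to $F_1^2-4F_1+2=0$.

Take $F_1=2-\sqrt2$. Then $0<D_0=F-F_1<0.8$. Moreover $D_1+D_2=(A_c+A_c^2)D_0<0.5$ and $0<F_2=A_c/(1+D_1)<1$. Finally, since $A=I$, the static constraint $(I-A)x-Bu=\overline A\mu+d$ does not involve $x$. The optimal stationary mean is therefore zero for every $\mu$.

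(iii) After division by $\kappa$, the equations for $X$ and $\Pi$ extend smoothly to $\kappa=0$. There they become the equations for $X_0$ and $\Pi_0$. Their derivatives are a Lyapunov operator and a Sylvester operator with Hurwitz coefficients, so both are invertible. Hence there are solutions $X=X_0+O(\kappa)$ and $\Pi=\Pi_0+O(\kappa)$, with
$$F_1=I+\kappa(E_0+\overline A_0-M_0\Pi_0)+O(\kappa^2),\qquad F_2=I+\kappa(E_0^\top-\Pi_0M_0)+O(\kappa^2).$$
Both are stable for small $\kappa$. Since $B\Upsilon^{-1/2}=O(\sqrt\kappa)$, we also have $D_0,D_1,D_2=O(\kappa)$. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma B.1

An agent's forecast error is orthogonal to every statistic that the agent can compute. We construct a statistic for which this orthogonality controls both the aggregate and the idiosyncratic part of the action.

**The test statistic.** We have $\Phi^\top=I+D_1^\top+D_2^\top S+O(S^2)$. So the causal filter
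$$\Xi=(\Phi^\top)^{-1}(I+D_1^\top+D_2^\top S)$$
equals $I+O(S^2)$. Since $B^\top\Pi ZB=D_0S+O(S^2)$, the filter $(I+D_0S)(I-B^\top\Pi ZB)$ also equals $I+O(S^2)$. Hence there is a causal filter $\mathcal C$ with
$$\Xi=(I+D_0S)(I-B^\top\Pi ZB)+\mathcal CS^2 .$$
Let $B^+$ be a left inverse of $B$, and set
$$\mathcal H=\mathcal CSB^+(I-F_1S)\overline A^{-1},\qquad Y^i=(I+D_0S)v^i+\mathcal Hw^i .$$
The filter $\mathcal H$ is strictly causal, so $Y^i_t$ is $\mathcal F^i_t$-measurable.

By construction, $\mathcal H\overline AZB=\mathcal CS^2$. Using (A.1), $\bar v=r-B^\top\Pi z$ and $\bar w=\overline Az+\bar\omega$, we obtain
$$\bar Y=\Xi r+\mathcal H'\bar\omega,\qquad\tilde Y^i=(I+D_0S)\tilde v^i+\mathcal H\tilde\omega^i \tag{D.1}$$
for some causal filter $\mathcal H'$.

**Orthogonality.** In an REE, $\mathbb E[(v^i_t-g_t)^\top Y^i_t]=0$. By (A.2), $v^i_t-g_t=\tilde v^i_t+(\Phi r)_t+o_t$, and $o_t$ is centered and independent of $\mathcal F_t$. Averaging over $i$ removes the cross terms between barred and tilded variables. This leaves
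$$\mathbb E\bigl[(\Phi r)_t^\top\bar Y_t\bigr]+\frac1N\sum_i\mathbb E\bigl[(\tilde v^i_t)^\top\tilde Y^i_t\bigr]=0. \tag{D.2}$$
At a fixed point of a truncated model, the same identity holds with a single tilded term, because barred and tilded variables are independent and centered. The rest of the proof covers both cases.

**Coercivity.** Let $\langle a,b\rangle=\sum_t\mathbb E\,a_t^\top b_t$, averaged over $i$ where there is an index, and let $\|\cdot\|$ be the associated norm. For all $a$ of finite norm,
$$\langle\Phi a,\Xi a\rangle=\langle a,(I+D_1^\top+D_2^\top S)a\rangle\ge(1-\|D_1\|-\|D_2\|)\|a\|^2,$$
$$\langle a,(I+D_0S)a\rangle\ge(1-\|D_0\|)\|a\|^2 .$$
Let $c_0$ be the smaller of the two constants. It is positive by Assumption 3.1(iii).

**Localization in time.** Fix $t_0$, and let $\chi$ be multiplication by $\chi_t=e^{-\gamma|t-t_0|}$. For a filter $\mathcal A$ with blocks $\mathcal A_j$ and for small $\gamma$,
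$$\|\chi\mathcal A\chi^{-1}-\mathcal A\|\le\sum_j\|\mathcal A_j\|\,(e^{\gamma|j|}-1)\le C\gamma .$$
The quantity $\Gamma^2=\|\chi r\|^2+\|\chi\tilde v\|^2$ is finite, by admissibility or because $T<\infty$. Also $\|\chi\bar\omega\|^2+\|\chi\tilde\omega\|^2\le C/\gamma$.

Multiply (D.2) by $\chi_t^2$, sum over $t$, and insert (D.1). This gives
$$(c_0-C\gamma)\,\Gamma^2\le C\gamma^{-1/2}\,\Gamma .$$
Fixing a small $\gamma$ gives $\Gamma\le C$. Hence $\mathbb E|r_{t_0}|^2\le C$ for every $t_0$. Then (A.1) bounds $\mathbb E|z_t|^2$, and finally $\mathbb E|v^i_t|^2\le\mathbb E|g_t|^2\le C$. ∎

### D.2 Proof of Lemma B.2

By the triangle inequality, $[\mathcal AY]\le C[Y]$ for every filter $\mathcal A$. With $p^i$ as in (C.1), define
$$e_t=p^i_t-\mathbb E[p^i_t\mid\mathcal F^i_t],\qquad b_t=\mathbb E[p^i_t\mid\mathcal F^i_{t+1}]-\mathbb E[p^i_t\mid\mathcal F^i_t].$$
By Lemma B.1, both have second moments at most $C$. The $b_t$ are martingale differences, so $[b]\le C$.

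We have $p^i_t=Xw^i_t+A_c^\top p^i_{t+1}$, and $w^i_t$ is $\mathcal F^i_{t+1}$-measurable. Therefore $e_t=b_t+A_c^\top e_{t+1}$. It follows that $e_t=\sum_j(A_c^\top)^jb_{t+j}$, and so $[e]\le C$.

In an REE,
$$v^i_t-g_t=B^\top e_t-\sum_{j\ge0}B^\top(A_c^\top)^jX\omega^i_{t+j}.$$
Hence $[v^i-g]\le C$, and averaging over $i$ gives $[\bar v-g]\le C$. The process $r$ has bounded second moments, so (A.2) gives $r=\Phi^{-1}(\bar v-g-o)$. Thus $[r]\le C$. The bounds on $[z]$, $[\bar w]$, $[g]$ and $[v^i]$ follow in turn from (A.1), (2.1) and (2.2).

For a linear REE, $\mathrm{Cov}(v^i)\succeq(1-1/N)VV^\top$ and $\mathrm{Cov}(\bar w)=\Theta^{-1}\Theta^{-\top}/N$. These give the two bounds on the spectral norms. ∎

### D.3 Proof of Lemma B.3

Choose $C_1$ such that $2|\overline A\xi|^2+|\xi|_+^2\le C_1|\xi|_+^2$ whenever $|\xi|_-\le|\xi|_+$. Let $H'=\max\{H,C_1/(\beta^2-1)\}$, and choose $\delta_H$ with $\|B\|\sqrt{\delta_HH'}\le\epsilon_0$. We show by induction on $t\ge t_1$ that
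$$|\xi_t|_+\ge\max\{\beta^t,|\xi_t|_-\},\qquad I_t\le H'|\xi_t|_+^2 .$$
If these hold at time $t$, then $|B\nu_t+\vartheta_t|\le2\epsilon_0|\xi_t|_+$. Therefore
$$|\xi_{t+1}|_+\ge\beta|\xi_t|_+\ge|\xi_{t+1}|_- .$$
Moreover,
$$I_{t+1}\le(H'+C_1)|\xi_t|_+^2\le H'\beta^2|\xi_t|_+^2\le H'|\xi_{t+1}|_+^2 .$$
This closes the induction, and $|\xi_n|\ge|\xi_n|_+\ge\beta^n$. ∎

### D.4 Proof of Lemma B.4

After the conditioning, $y^i_j$ and $v^i_j$ are deterministic measurable functions of $w^i_{<j}$. Their primed versions are the same functions of $w'^i_{<j}$. We work on the space of all signals before time $t$.

Under the true law $\mathbb P$, the $2N$ signals at time $j$ are, given the past, independent Gaussians with identity covariance. Their means are $\overline Az_j$ in the first copy and $\overline Az'_j$ in the second. Let $\mathbb Q$ be the law under which all $2N$ means equal $\overline A(z_j+z'_j)/2$ instead. Under $\mathbb Q$, the two copies form a single population.

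Expanding the Gaussian densities and using the parallelogram identity, we obtain
$$\log\frac{d\mathbb P}{d\mathbb Q}=\frac N4\sum_{j<t}\bigl(|\bar w_j-\bar w'_j|^2-|\bar\omega_j-\bar\omega'_j|^2\bigr)\le\frac12\sum_{j<t}|\overline A\xi_j+\vartheta_j|^2 .$$
Here $\bar\omega_j$ stands for $\bar w_j-\overline Az_j$, and likewise in the second copy.

Put $a_i=v^i_t-v'^i_t$. Then $|\nu_t|^2/W_t=|\sum_ia_i|^2/\sum_i|a_i|^2$. So it suffices to prove that
$$\mathbb E_{\mathbb Q}\exp\Bigl(\frac{|\sum_ia_i|^2}{4\sum_i|a_i|^2}\Bigr)\le\sqrt2 .$$

Exchange the whole histories $w^i$ and $w'^i$ for one index $i$. This leaves every $z_j+z'_j$ unchanged, so it preserves $\mathbb Q$. It changes the sign of $a_i$ and fixes the other $a_l$. We may therefore multiply the $a_i$ by independent uniform signs $\varepsilon_i$ and condition on the $a_i$.

Normalize so that $P=\sum_ia_ia_i^\top$ has trace one, and let $\phi\sim\mathcal N(0,I)$. Using $\cosh x\le e^{x^2/2}$,
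$$\mathbb E_\varepsilon\, e^{|\sum_i\varepsilon_ia_i|^2/4}=\mathbb E_\phi\mathbb E_\varepsilon\, e^{\phi^\top\sum_i\varepsilon_ia_i/\sqrt2}\le\mathbb E_\phi\, e^{\phi^\top P\phi/4}=\det(I-P/2)^{-1/2}.$$
Since $\det(I-P/2)\ge1-\operatorname{tr}(P)/2=1/2$, the right side is at most $\sqrt2$. ∎
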